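# Generalization with ϵ-insensitive losses: a proof without symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing observations by random signs one at a time, we give a short and self-contained proof of the excess risk bound of Sangnier, Fercoq and d'Alché-Buc (2017) for multivariate regression with ϵ-insensitive losses. The known proof chains McDiarmid's inequality, symmetrization and Maurer's vector-contraction inequality. We show that a single induction on the sample is enough. Its main step compares two hypotheses at one observation, and involves neither a ghost sample nor the Rademacher average of the loss class. The assumptions are unchanged, no constant is lost, and every auxiliary inequality is proved.

**Keywords:** Excess risk, Rademacher average, Vector-valued regression.

## 1. Introduction

In kernel regression, ignoring small residues is a classical way to obtain a predictor that depends on few training points. Sangnier et al. (2017) carried this principle over from support vector regression to general convex losses with multivariate outputs. Their main theorem (Theorem 2 in their paper) measures its statistical price: the usual Rademacher bound on the excess risk grows by a term that is linear in the insensitivity level ϵ.

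Their proof is brief because it calls on a uniform deviation bound, which in turn rests on three arguments. McDiarmid's inequality compares the largest deviation with its mean (McDiarmid, 1989). Symmetrization with a ghost sample bounds this mean by the Rademacher average of the loss class (Bartlett and Mendelson, 2002). Vector contraction then removes the loss (Maurer, 2016), and takes its constant from the sharp Khintchine inequality of Szarek (1976). This is the simplest earlier route that we know of.

The first and third arguments both go through the sample one point at a time, but symmetrization stands between them. Our contribution is to remove it, after which one pass is enough. To this end, we observe that the two-hypothesis comparison behind the contraction proofs of Meir and Zhang (2003) and Maurer (2016) controls a centered observation directly, provided that two suprema and an expectation are taken in the right order. We have not seen this observation elsewhere.

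The other ideas are borrowed. The quantity on which we induct mixes an observed past with a random future, as in the random playout relaxations of Rakhlin et al. (2012, Section 7.1). Its exponential moment is handled as in Hoeffding (1963) and Azuma (1967). Our proof of Szarek's inequality is a small variation on that of Tang and Tkocz (2026).

After recalling the setting (Section 2) and the theorem (Section 3), we describe the argument and compare it with the classical one (Section 4). Complete proofs are in Appendix B.

## 2. Framework

**Notations** We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\mathbb R^p$. The vectors $\boldsymbol\sigma,\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n$ are uniform on $\{-1,1\}^p$, and independent of each other and of the data.

**General framework** The setting is that of Sangnier et al. (2017, Section 5). The observations $Z_i=(X_i,Y_i)$, $i\in[n]$, are independent copies of $Z=(X,Y)\in\mathcal X\times\mathbb R^p$. The loss $\ell\colon\mathbb R^p\to[0,\infty)$ is convex with $\ell(0)=0$. For $\epsilon>0$, its ϵ-insensitive version is

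$$
\ell_\epsilon(\boldsymbol\xi)=
\begin{cases}
0&\text{if }\|\boldsymbol\xi\|\le\epsilon,\\
\inf_{\|\boldsymbol d\|=1}\ell(\boldsymbol\xi-\epsilon\boldsymbol d)&\text{otherwise.}
\end{cases}
$$

Given a reproducing kernel Hilbert space $\mathcal H$ of functions from $\mathcal X$ to $\mathbb R^p$, a radius $c>0$ and an intercept $\boldsymbol b\in\mathbb R^p$, let $\mathcal F=\{h+\boldsymbol b:\|h\|_{\mathcal H}\le c\}$. Evaluation maps are continuous, so $\sup_{f\in\mathcal F}\|f(\mathbf x)\|<\infty$ for each $\mathbf x$. The target and the estimator are any

$$
f^\dagger\in\arg\min_{f\in\mathcal F}\mathbb E\,\ell(Y-f(X)),
\qquad
\hat f_\epsilon\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\ell_\epsilon(Y_i-f(X_i)).
$$

The excess risk and the Rademacher average are

$$
e(f)=\mathbb E\,\ell(Y-f(X))-\mathbb E\,\ell(Y-f^\dagger(X)),
\qquad
\mathcal R_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\langle\boldsymbol\sigma_i,f(X_i)\rangle .
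$$

Conventions that add an absolute value or a factor 2 only enlarge $\mathcal R_n(\mathcal F)$, so they are covered too. As in the original paper, suprema over $\mathcal F$ are taken to be measurable. This is automatic when $\mathcal H$ is a separable space of measurable functions.

## 3. Statistical guarantees

**Theorem 1 (Generalization)** *Suppose that $\ell$ is $L$-Lipschitz and that each $f\in\mathcal F$ satisfies $\|Y-f(X)\|\le M$ almost surely, where $L,M>0$. For every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
e(\hat f_\epsilon)\le 2\sqrt2\,L\,\mathcal R_n(\mathcal F)+2LM\sqrt{\frac{\log(1/\delta)}{2n}}+L\epsilon .
$$

The proof is in Appendix B.3. This is Theorem 2 of Sangnier et al. (2017), with $\log(1/\delta)$ in place of $\log(2/\delta)$. That small gain comes from the standard device of subtracting the loss of $f^\dagger$ at the outset, and is not specific to our method.

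## 4. A replacement argument

### 4.1. Description

We work under the assumptions of Theorem 1. Let $\bar\ell=\min(\ell,LM)$ and, for $z=(\mathbf x,\boldsymbol y)$, let

$$
g_f(z)=\bar\ell(\boldsymbol y-f(\mathbf x))-\bar\ell(\boldsymbol y-f^\dagger(\mathbf x)).
$$

Since $\ell(\boldsymbol\xi)\le L\|\boldsymbol\xi\|$, each $f\in\mathcal F$ satisfies $\bar\ell(Y-f(X))=\ell(Y-f(X))$ almost surely. Hence $\mathbb E\,g_f(Z)=e(f)$. The truncation only serves to make the following bounds hold for all $f$, $f'$ and $z$, with no exceptional set:

$$
|g_f(z)|\le LM,
\qquad
g_f(z)-g_{f'}(z)\le L\|f(\mathbf x)-f'(\mathbf x)\|. \tag{1}
$$

To each observation we attach a deviation and a noise, both of which are bounded functions of $f$:

$$
D_i(f)=e(f)-g_f(Z_i),
\qquad
N_i(f)=2\sqrt2\,L\,\langle\boldsymbol\sigma_i,f(X_i)\rangle .
$$

The task is to bound $\sup_f\sum_i D_i(f)$ in terms of $\mathbb E\sup_f\sum_i N_i(f)$. We use two classical facts about real random variables, each proved in a few lines in Appendix B.1.

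**Lemma 2 (Szarek)** *For all $t\in\mathbb R$ and $\boldsymbol u\in\mathbb R^p$, $\ \mathbb E|t+\langle\boldsymbol\sigma,\boldsymbol u\rangle|\ge\|\boldsymbol u\|/\sqrt2$.*

**Lemma 3 (Hoeffding)** *If a random variable $W$ stays within distance $B$ of a constant, then $\mathbb E\exp(\lambda W)\le\exp(\lambda\,\mathbb EW+\lambda^2B^2/2)$ for all $\lambda\ge0$.*

The main step says that a deviation can be traded for a noise, whatever else stands in the supremum.

**Proposition 4 (Replacement)** *For every bounded $A\colon\mathcal F\to\mathbb R$ and every $i\in[n]$,*

$$
\mathbb E\sup_{f\in\mathcal F}\,[A(f)+D_i(f)]\le\mathbb E\sup_{f\in\mathcal F}\,[A(f)+N_i(f)].
$$

The proof is in Appendix B.2. The idea is to give half of $A(f)$ to $e(f)$ and half to $-g_f(Z_i)$, and to maximize the two parts separately. The first part is deterministic, so its best hypothesis does not depend on $Z_i$. For that hypothesis, $e(f)$ can be written as an average over $Z_i$ itself, and no independent copy is needed.

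Making this trade for each $i$ in turn produces a supermartingale. Lemma 3, applied along it, gives the theorem.

### 4.2. Comparison with the classical proof

Table 1 lists what each proof contains once its citations are unfolded. The middle column is the shortest arrangement of the classical tools that we know, in which McDiarmid's inequality is applied directly to the excess losses.

| | Sangnier et al. (2017) | Classical, shortened | This paper |
|---|---|---|---|
| Passes over the $n$ points | 3 (McDiarmid, contraction, Hoeffding for $f^\dagger$) | 2 (McDiarmid, contraction) | 1 |
| Ghost sample and symmetrization | yes | yes | no |
| Rademacher average of the loss class | yes | yes | no |
| Union bound | yes | no | no |
| Lemmas 2 and 3 | yes | yes | yes |

Table 1: Contents of the three proofs.

The removed steps are not hidden in Proposition 4, whose proof is no longer than the induction step of vector contraction alone. Lemma 2 remains because it is tied to the constant $2\sqrt2$, as Remark 1 in Appendix A shows.

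## 5. Conclusion

The generalization theorem for ϵ-insensitive losses follows from one comparison between two hypotheses and one induction on the sample. Convexity enters only through the inequality $\ell_\epsilon\le\ell$. Apart from integrability, the kernel enters only through the pointwise boundedness of $\mathcal F$. The same argument therefore gives the usual Rademacher bound for other classes of vector-valued predictors with bounded Lipschitz losses.

## Appendix A. Remarks

**Remark 1** Both the classical proof and ours also give

$$
\mathbb E\,e(\hat f_\epsilon)\le CL\,\mathcal R_n(\mathcal F)+L\epsilon
$$

with $C=2\sqrt2$. Any argument that gives this bound also proves Szarek's inequality.

To see this, fix a unit vector $\boldsymbol u$. Let $X$ be Bernoulli with parameter $q$, and let $Y=X\boldsymbol u$, $\ell=\|\cdot\|$ and $\mathcal F=\{x\mapsto tx\boldsymbol u:|t|\le1\}$. With probability $(1-q)^n$ all the $X_i$ vanish. In that case $t=-1$ is an empirical minimizer, and its excess risk is $2q$. Moreover, the triangle inequality gives $\mathcal R_n(\mathcal F)\le q\,\mathbb E|\langle\boldsymbol\sigma,\boldsymbol u\rangle|$. Letting $\epsilon\to0$, dividing by $q$ and letting $q\to0$, we obtain

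$$
2\le C\,\mathbb E|\langle\boldsymbol\sigma,\boldsymbol u\rangle|.
$$

For $C=2\sqrt2$ this is Szarek's inequality. The choice $\boldsymbol u=(1,1)/\sqrt2$ also shows that no smaller $C$ is valid in the bound in expectation.

## Appendix B. Technical details

### B.1. Two classical inequalities

**Proof (Lemma 2)** We follow Tang and Tkocz (2026, Sections 5.1 and 5.2), with a triangle inequality in place of their auxiliary uniform variables.

Let $S=\langle\boldsymbol\sigma,\boldsymbol u\rangle$. By symmetry, $2\,\mathbb E|t+S|=\mathbb E(|t+S|+|t-S|)\ge2\,\mathbb E|S|$, so we may take $t=0$. Fix all signs but the $j$-th, and let $s_\pm$ be the value of $S$ when $\sigma_j=\pm1$. Then

$$
\big|s_+|s_+|-s_-|s_-|\big|
=\big|(s_+-s_-)|s_+|+s_-(|s_+|-|s_-|)\big|
\le2|u_j|\,(|s_+|+|s_-|).
$$

Halving and averaging over the other signs gives $\big|\mathbb E[\sigma_jS|S|]\big|\le2|u_j|\,\mathbb E|S|$. Therefore

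$$
\mathbb E|S|^3=\sum_{j=1}^pu_j\,\mathbb E[\sigma_jS|S|]\le2\|\boldsymbol u\|^2\,\mathbb E|S|.
$$

By the Cauchy–Schwarz inequality, $\|\boldsymbol u\|^4=(\mathbb ES^2)^2\le\mathbb E|S|\;\mathbb E|S|^3\le2\|\boldsymbol u\|^2(\mathbb E|S|)^2$. ■

**Proof (Lemma 3)** This is the textbook argument. The function $\psi(\lambda)=\log\mathbb E\exp(\lambda W)$ satisfies $\psi(0)=0$ and $\psi'(0)=\mathbb EW$. Its second derivative is the variance of $W$ under the probability with density proportional to $\exp(\lambda W)$. A variance is at most the mean squared distance to any constant, so $\psi''\le B^2$. Integrating twice gives the claim. ■

### B.2. Replacement

**Proof (Proposition 4)** Let

$$
V(\mathbf x)=\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F}\big[A(f)+2\sqrt2\,L\langle\boldsymbol\sigma,f(\mathbf x)\rangle\big],
$$

so that the right-hand side of the proposition is $\mathbb EV(X)$. Keep only two hypotheses $f,f'$ in this supremum, and write $\max(a,a')=\frac{a+a'}2+\frac{|a-a'|}2$. By Lemma 2 and then (1), for every $z=(\mathbf x,\boldsymbol y)$,

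$$
\begin{aligned}
V(\mathbf x)
&\ge\tfrac{A(f)+A(f')}2+\mathbb E_{\boldsymbol\sigma}\Big|\tfrac{A(f)-A(f')}2+\sqrt2\,L\langle\boldsymbol\sigma,f(\mathbf x)-f'(\mathbf x)\rangle\Big|\\
&\ge\tfrac{A(f)+A(f')}2+L\|f(\mathbf x)-f'(\mathbf x)\|\\
&\ge\Big[\tfrac{A(f)}2+g_f(z)\Big]+\Big[\tfrac{A(f')}2-g_{f'}(z)\Big].
\end{aligned}
$$

Take, in this order, the supremum over $f'$, the expectation over $z=Z$, and the supremum over $f$:

$$
\mathbb EV(X)
\ge\sup_f\Big[\tfrac{A(f)}2+e(f)\Big]+\mathbb E\sup_{f'}\Big[\tfrac{A(f')}2-g_{f'}(Z)\Big]
\ge\mathbb E\sup_f\big[A(f)+e(f)-g_f(Z)\big].
$$

■

### B.3. Generalization

**Proof (Theorem 1)** We may assume that $\mathcal R_n(\mathcal F)<\infty$.

**Bias** We have $\ell-L\epsilon\le\ell_\epsilon\le\ell$. If $\|\boldsymbol\xi\|\le\epsilon$, this just says that $0\le\ell(\boldsymbol\xi)\le L\epsilon$. Otherwise, the lower bound is the Lipschitz property. The upper bound follows by choosing $\boldsymbol d=\boldsymbol\xi/\|\boldsymbol\xi\|$, since convexity gives $\ell(t\boldsymbol\xi)\le t\,\ell(\boldsymbol\xi)\le\ell(\boldsymbol\xi)$ for $t\in[0,1]$. By the definition of $\hat f_\epsilon$,

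$$
\sum_{i=1}^n\bar\ell(Y_i-\hat f_\epsilon(X_i))-nL\epsilon
\le\sum_{i=1}^n\ell_\epsilon(Y_i-\hat f_\epsilon(X_i))
\le\sum_{i=1}^n\ell_\epsilon(Y_i-f^\dagger(X_i))
\le\sum_{i=1}^n\ell(Y_i-f^\dagger(X_i)).
$$

In the last sum, $\ell$ can almost surely be replaced by $\bar\ell$. Thus $\sum_ig_{\hat f_\epsilon}(Z_i)\le nL\epsilon$, and

$$
n\,e(\hat f_\epsilon)\le\sup_{f\in\mathcal F}\sum_{i=1}^nD_i(f)+nL\epsilon\quad\text{almost surely.} \tag{2}
$$

**Induction** For $0\le k\le n$, let $\mathbb E_{>k}$ denote integration over $(Z_i,\boldsymbol\sigma_i)_{i>k}$, and define the following function of $Z_1,\dots,Z_k$:

$$
\Phi_k=\mathbb E_{>k}\sup_{f\in\mathcal F}\Big[\sum_{i\le k}D_i(f)+\sum_{i>k}N_i(f)\Big].
$$

The integrands are bounded from below by a constant (take $f\equiv\boldsymbol b$), so the order of integration is free. Note that $\Phi_0=2\sqrt2\,Ln\,\mathcal R_n(\mathcal F)$, and that $\Phi_n$ is the supremum in (2).

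Fix $Z_1,\dots,Z_{k-1}$. As a function of $Z_k$, $\Phi_k$ has two properties.

1. *Its mean is at most $\Phi_{k-1}$.* Indeed, freeze $(Z_i,\boldsymbol\sigma_i)_{i>k}$, apply Proposition 4 at index $k$ with $A=\sum_{i<k}D_i+\sum_{i>k}N_i$, and then apply $\mathbb E_{>k}$.
2. *It stays within $LM$ of a constant.* Indeed, $Z_k$ appears only in the term $-g_f(Z_k)$, and by (1), deleting this term changes the supremum by at most $LM$.

In particular, every $\Phi_k$ is finite, by induction from $\Phi_0$. For $\lambda\ge0$, Lemma 3 gives

$$
\mathbb E\big[\exp(\lambda\Phi_k)\mid Z_1,\dots,Z_{k-1}\big]\le\exp\big(\lambda\Phi_{k-1}+\lambda^2L^2M^2/2\big).
$$

Iterating, we get $\mathbb E\exp(\lambda(\Phi_n-\Phi_0))\le\exp(n\lambda^2L^2M^2/2)$. Take $s=LM\sqrt{2n\log(1/\delta)}$ and $\lambda=s/(nL^2M^2)$. By Markov's inequality,

$$
\mathbb P(\Phi_n>\Phi_0+s)\le\exp\Big(-\frac{s^2}{2nL^2M^2}\Big)=\delta .
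$$

Combined with (2), this shows that with probability at least $1-\delta$,

$$
e(\hat f_\epsilon)\le\frac{\Phi_0+s}{n}+L\epsilon
=2\sqrt2\,L\,\mathcal R_n(\mathcal F)+2LM\sqrt{\frac{\log(1/\delta)}{2n}}+L\epsilon .
$$

■
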